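# Asynchronous Federated Learning without the Per-Client Cache: Logarithmic Server Memory on Every Oblivious Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated methods commonly counter data heterogeneity by caching the latest update of each of the $N$ clients. This takes $N$ model-sized vectors, and quantizing them leaves the linear growth in place. We show that the cache can be removed. We consider smooth nonconvex client losses with no bound on heterogeneity, and stateless clients that return one gradient per job. The schedule of jobs is arbitrary and unknown to the server, but does not react to the server's random choices. With exact gradients, our method stores $O(\log N)$ vectors and $O(1)$ integers per client. Once every client has reported, it finds an $\varepsilon$-stationary point in $O(\bar\zeta L\Delta\varepsilon^{-2}\log^2N)$ rounds, where $\bar\zeta$ is the mean age of the clients' latest updates. On every individual schedule, its worst-case gradient norm is within a factor $O(\log^{3/2}N)$ of the best dimension-free guarantee of any server, even one that has unlimited memory and knows the schedule. With noisy gradients, the method retains linear speedup up to logarithms. It then pays a start-up cost and a further term that decreases as $m^{-1/2}$ when $m$ vectors are stored. We do not know whether that term is necessary.

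## 1. Introduction

In asynchronous federated learning, the server updates its model without waiting for slow clients (Nguyen et al., 2022). When the clients hold different data, the updates that happen to arrive can misrepresent the global objective. A standard remedy is to remember the latest update of every client, as in MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022). Wang et al. (2023) brought this idea to buffered asynchronous training with CA$^2$FL. In their bound, the cache removes the term that multiplies delay by heterogeneity.

The price is $N$ vectors of dimension $d$. Wang et al. (2023) identify this as a drawback and propose to quantize the cache, which still takes at least $Nd$ bits. A server can also avoid the cache by waiting for all clients at every step, but then the slowest client sets the pace. This raises a basic question: *can a server with little memory be insensitive to both heterogeneity and stragglers?*

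We show that it can. The obstacle is that a client's individual gradient cancels only in the difference of two of its replies. If the server keeps only sums, a client that disappears between those replies leaves a residue of unbounded size. Our method samples pairs of replies so sparsely that a sum is unlikely to contain a disappearing client. The same sampling rate turns out to give all the accuracy that the optimizer needs. Our contributions are as follows.

- We propose PairFL, which stores $O(\log N)$ vectors and uses one gradient per job from stateless clients. On every oblivious schedule, its guarantee is free of heterogeneity and depends on the mean delay rather than the maximum.
- We extend the guarantee to noisy gradients, with an explicit dependence on the number of stored vectors.
- For exact gradients, we compare PairFL with all servers on each fixed schedule. Unlimited memory improves the dimension-free worst-case guarantee by at most a polylogarithmic factor in $N$.

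Related work and the sources of our techniques are discussed in Appendix A.

## 2. Preliminaries

**Objective.** There are $N\ge2$ clients, and the server seeks a point with small gradient for

$$f(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad x\in\mathbb R^d. \tag{2.1}$$

Throughout, $J=\lceil\log_2N\rceil$ and $Q=2^J$.

**Assumption 2.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

We assume nothing about the size of $\nabla F_i-\nabla f$.

**Jobs and schedules.** Time runs in rounds $t=1,2,\dots$ A *job* of a client is dispatched at the start of one round and returns during that round or a later one. The client's next job is dispatched after this return. At dispatch, the server sends a point of its choice. Replies are processed one at a time, and clients keep nothing between jobs. The *schedule* lists the dispatch and return rounds of all jobs. The server sees these events only as they occur.

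**Assumption 2.2 (Replies).** A job of client $i$ at the point $x$ returns $\nabla F_i(x;\xi)$, where $\xi$ is a fresh independent sample. The reply has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 2.3 (Oblivious schedule).** The schedule is fixed in advance. It may depend arbitrarily on the losses.

A random schedule that is independent of the samples and of the server's coins is covered by conditioning on it. No bound on delays or on participation rates is assumed.

**State delay and the clock.** Let $a_i(t)$ be the dispatch round of the last job of client $i$ that returned before round $t$. Let $t_0$ be the first round in which $a_i(t)$ is defined for all $i$. The *state delay* $\zeta_t^i=t-a_i(t)$ is the age that client $i$'s entry would have in a cache.

We measure time by an integer clock. Set $C_t=0$ for $t<t_0$, and

$$C_t=\min\Big\{C_{t-1}+1,\ 2+\Big\lfloor\frac1N\sum_{i=1}^NC_{a_i(t)}\Big\rfloor\Big\}\qquad(t\ge t_0). \tag{2.2}$$

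*Tick $n$* consists of the rounds with $C_t=n$. The server can compute $C_t$ at the start of round $t$ from two integers per client.

**Lemma 2.4.** *For every schedule:*

*(a) $C_t-C_{t-1}\in\{0,1\}$.*

*(b) For $t\ge t_0$, we have $1\le\frac1N\sum_i(C_t-C_{a_i(t)})\le2$.*

*(c) Let $\bar\zeta$ be the mean of $\zeta_t^i$ over all clients and over the $T$ rounds starting at $t_0$. Then $C_{t_0+T-1}\ge T/(4\bar\zeta)$.*

*Remark 2.5.* By (b), at most $2N/D$ clients are $D$ or more ticks out of date at any time. The server does not know which clients these will be. A single client can be absent for almost $2N$ ticks.

## 3. Proposed Method: PairFL

PairFL takes normalized gradient steps of length $h$. It obtains its gradient estimates from two routines, which run back to back and occupy prescribed numbers of ticks. A reply that arrives after its routine has ended is ignored.

**Algorithm 1** PairFL

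**Input:** initial point $x_0$, step length $h$, integers $S,B,\nu,m$.

1. Draw $k^*$ uniformly from $\{0,\dots,S-1\}$.
2. For $k=0,\dots,S-1$:
   - If $Q$ divides $k$, set $v_k=\mathrm{Refresh}(x_k)$.
   - Otherwise, let $q$ be the largest power of two dividing $k$, and set $v_k=v_{k-q}+\mathrm{Diff}(x_{k-q},x_k,q+B)$.
   - Set $x_{k+1}=x_k-hv_k/\|v_k\|$, with $0/0=0$.
3. Return $x_{k^*}$.

**Full refresh.** $\mathrm{Refresh}(x)$ lasts $2N\nu$ ticks and sends $x$ with every job. It returns the average of the first $\nu$ replies of each client, computed in one accumulator. The first call is shorter: it consists of tick $0$ and $2N(\nu-1)$ further ticks.

**Paired differences.** $\mathrm{Diff}(z,z',D)$ estimates $\nabla f(z')-\nabla f(z)$ using $m$ accumulators, which we call buckets.

**Algorithm 2** $\mathrm{Diff}(z,z',D)$

Number the ticks of this call $1,\dots,2D-1$. Set $A_1=\dots=A_m=0$ and

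$$\pi=\min\Big\{\frac1m,\frac D{32N}\Big\},\qquad \psi(\alpha)=1-\Big(1-\frac\alpha D\Big)^2 .$$

1. For each client, group the jobs dispatched during the call into consecutive pairs. Let $\alpha_l$ be the tick in which the first job of its $l$-th pair is dispatched, with $\alpha_0=0$. The pair is *admitted* if $\alpha_l<D$. It then has weight $w=\psi(\alpha_l)-\psi(\alpha_{l-1})$.
2. Assign each admitted pair independently to at most one bucket. Each bucket is chosen with probability $\pi$.
3. For a pair in bucket $b$, send $z$ with the first job and subtract $w$ times the reply from $A_b$. Send $z'$ with the second job and add $w$ times the reply to $A_b$. All other jobs receive $z$, and their replies are ignored.
4. At the start of tick $2D$, call an admitted pair *closed* if both replies have arrived, and *open* otherwise. Let $\mathcal B$ be the set of buckets that contain no open pair.
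5. Return $\frac1{N\pi|\mathcal B|}\sum_{b\in\mathcal B}A_b$ if $|\mathcal B|\ge m/2$, and $0$ otherwise.

**Discussion.** Consider exact gradients. At most $2N/D$ pairs remain open, so a sampling rate of order $D/N$ keeps most buckets free of them. The weights of almost every client add up to nearly one, however often that client reports. Lemma 2.4(b) also keeps the squared weights small. For $D\le N$, the same rate $D/N$ therefore gives an error of order $L\|z'-z\|/D$.

This accuracy is what Algorithm 1 needs. A difference spanning $q$ steps costs $O(q)$ ticks and has error $O(Lh)$, and it is required only once every $q$ steps.

## 4. Convergence Analysis

Given a target accuracy $\varepsilon$, choose

$$h=\frac{\varepsilon}{342JL},\quad S=\Big\lceil\frac{2\Delta}{h\varepsilon}\Big\rceil,\quad B=\Big\lceil\frac{\sigma}{Lh\sqrt m}+\frac{\sigma^2}{NL^2h^2}\Big\rceil,\quad \nu=1+\Big\lfloor\frac{\sigma^2}{NJ^2L^2h^2}\Big\rfloor. \tag{4.1}$$

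If $\varepsilon^2>2L\Delta$, the server simply returns $x_0$, since $\|\nabla f(x_0)\|^2\le2L\Delta$.

**Theorem 4.1 (Convergence of PairFL).** *Suppose Assumptions 2.1–2.3 hold, $0<\varepsilon^2\le2L\Delta$ and $m\ge2J$. With the parameters (4.1), PairFL stores $m+2J+O(1)$ vectors and $O(1)$ integers per client. By the start of any round $t$ with*

$$C_t>\Lambda:=c_0\bigg[\frac{L\Delta}{\varepsilon^2}\Big(J^2+\frac{J^2\sigma}{\varepsilon\sqrt m}+\frac{J^3\sigma^2}{N\varepsilon^2}\Big)+\frac{\sigma^2}{\varepsilon^2}\bigg], \tag{4.2}$$

*it has returned a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. Here $c_0$ is an absolute constant.*

Lemma 2.4(c) converts ticks into rounds.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that the $T$ rounds starting at $t_0$ have mean state delay $\bar\zeta$. PairFL stops within these rounds if $T>4\bar\zeta\Lambda$. For exact gradients, $O(\log N)$ vectors suffice, and the required number of rounds after $t_0$ is*

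$$O\Big(\frac{\bar\zeta L\Delta\log^2N}{\varepsilon^2}\Big).$$

*Remark 4.3.* Suppose client $i$ takes $\tau_i$ rounds per job and is redispatched at once. Then $\zeta_t^i\le2\tau_i$. The slowest client is waited for once, through $t_0$, and thereafter only the mean of the $\tau_i$ enters the bound. If one client takes $N$ rounds and the others take one, then $\bar\zeta\le3$ while the maximum delay is at least $N$. The corollary applies equally when the identity of the straggler changes without warning.

*Remark 4.4.* Consider CA$^2$FL with one local step and $M$ replies per round. Tuning the step sizes in Theorem B.7 of Wang et al. (2023) gives

$$O\bigg(\frac{L\Delta}{\varepsilon^2}\Big(\zeta+\frac{\zeta\sigma}{\varepsilon\sqrt M}+\frac{\sigma^2}{M\varepsilon^2}\Big)\bigg)$$

rounds, where $\zeta$ is the maximum of their two delays. Take $m=\max\{M,2J\}$ in Corollary 4.2. Up to logarithms, we obtain the first two terms with $\bar\zeta$ in place of $\zeta$. We also obtain the third when arrivals are balanced, meaning $\bar\zeta=O(N/M)$. The start-up term $\sigma^2/\varepsilon^2$ in (4.2) is dominated once $L\Delta/\varepsilon^2\ge N$. The memory falls from $N$ vectors to $O(M+\log N)$.

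*Remark 4.5.* The only term of (4.2) that involves $m$ is proportional to the noise. It is dominated by the other terms when $\sigma\le\varepsilon\sqrt m$ or $\sigma\ge\varepsilon N/\sqrt m$. Between these values, additional memory improves our bound.

## 5. Comparison with Unlimited Memory

A cache might still help on particular schedules where the mean delay is a poor summary. For exact gradients, the following benchmark limits any such advantage.

**Theorem 5.1 (Lower bound on every schedule).** *Fix $N\ge2$, $L,\Delta>0$, a schedule and a round $t$. There is a dimension $d$ with the following property. For every randomized server that outputs $\hat x$ by the start of round $t$, there are losses satisfying Assumption 2.1 for which*

$$\mathbb E\|\nabla f(\hat x)\|\ge c_1\sqrt{\frac{L\Delta}{J(1+C_t)}}. \tag{5.1}$$

*Here $c_1>0$ is an absolute constant. The server may receive exact gradients, have unlimited memory and know the entire schedule.*

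**Corollary 5.2.** *Let $\sigma=0$, and fix a schedule and a round $t$. Suppose some server guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ by the start of round $t$, for all losses satisfying Assumption 2.1 in every dimension. Then PairFL, run with accuracy $c_2J^{3/2}\varepsilon$, attains that accuracy by the same round. It uses $O(\log N)$ vectors and no advance knowledge of the schedule. Here $c_2$ is an absolute constant.*

*Remark 5.3.* The losses in Theorem 5.1 may depend on the schedule, as in analyses that allow arbitrary delays. If arrivals are instead sampled uniformly after the losses are fixed, cached methods can exploit that randomness (Reddi et al., 2016). Corollary 5.2 makes no claim about that model.

## 6. Conclusions

For smooth nonconvex losses under oblivious delays, a per-client cache is not needed to remove the effect of heterogeneity. With exact gradients, logarithmically many vectors give the best worst-case guarantee on each schedule, up to logarithmic factors.

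The result has limits. The server must be able to send either of two stored models, and the schedule must not react to that choice. Jobs return gradients, so drift from multiple local steps is not analyzed. The constants are not optimized, and we report no experiments. The main open questions are whether the term $\sigma/(\varepsilon\sqrt m)$ is necessary, and whether a schedule that observes the server's choices forces linear memory.

## A. Related Work

**Cached methods.** MIFA, FedVARP, CA$^2$FL and Ringleader ASGD (see Maranjyan, 2026) keep a vector for each client. SCAFFOLD (Karimireddy et al., 2020) keeps such vectors on the clients. Bounds involving average delays already appear for MIFA. The table has been compressed by clustering (Jhunjhunwala et al., 2022), by quantization (Wang et al., 2023; Howlader et al., 2026) and by projection onto a core set (Zhang et al., 2026). These methods approximate the cached gradients, so their accuracy depends on how well those gradients compress. PairFL stores no approximation of individual clients' gradients.

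**Methods without a table.** FedAU (Wang & Ji, 2024) and FedAWE (Xiang et al., 2024) weight updates using the gaps between a client's participations. Their guarantees assume bounded heterogeneity and a stochastic participation model. Malenia SGD (Tyurin & Richtárik, 2023) allows arbitrary heterogeneity and waits for every client at every step. The accompanying lower bound, which charges each step to the slowest client, assumes smoothness of $f$ alone. Remark 4.3 uses smoothness of each $F_i$.

**Techniques.** Our weights develop the gap weighting just mentioned, and the bucket estimator is of Horvitz–Thompson (1952) type. Normalized steps with gradient differences come from Fang et al. (2018). Nested reference points come from Zhou et al. (2018), and we index them as in Fenwick (1994). Those optimization methods evaluate a chosen component at two points whenever they wish. Our clock is an averaged counterpart of the epoch sequence of Mishchenko et al. (2018).

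Theorem 5.1 adapts the hidden chain of Carmon et al. (2020) and the dependency arguments of Woodworth et al. (2018) and Tyurin & Richtárik (2023). It serves as a benchmark. The main new ingredient is Lemma D.2, which estimates a difference from one-gradient jobs when the server cannot know whether a client will return.

## B. Convergence Analysis for PairFL

*Proof of Theorem 4.1.* Let $e_k=v_k-\nabla f(x_k)$.

**Bounding the refresh error.** Consider $2N$ consecutive ticks starting at a tick $j\ge1$. Apply Lemma 2.4(b) at the start of tick $j+2N$. The summands are nonnegative, so each is at most $2N$. Hence every client has returned a job dispatched in tick $j$ or later. Every client also returns a job in tick $0$.

Each call to Refresh therefore obtains $\nu$ replies from every client. Its expected error is at most $\sigma/\sqrt{N\nu}\le JLh$.

**Bounding the difference error.** Consider the call at step $k$, with $D=q+B$. We have

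$$\|x_k-x_{k-q}\|\le qh,\qquad q\le Q/2<N,\qquad 2^{-m/2}\le1/Q.$$

Since $D\ge q$ and $m\ge2$, and by the choice of $B$,

$$q^2\Big(\frac1{ND}+\frac{32}{mD^2}\Big)\le17,\qquad \sigma^2\Big(\frac1{ND}+\frac{32}{mD^2}\Big)\le33L^2h^2 .$$

By Lemma D.2, the expected error of this call is at most $(10.5+8\sqrt{83})Lh\le84Lh$.

Each use of the recursion for $v_k$ clears one nonzero binary digit of $k\bmod Q$. Thus $v_k$ is the sum of one refresh and at most $J$ differences. The exact differences telescope, so

$$\mathbb E\|e_k\|\le85JLh. \tag{B.1}$$

**Descent.** If $v_k\ne0$, then

$$\frac{\langle\nabla f(x_k),v_k\rangle}{\|v_k\|}\ge\|v_k\|-\|e_k\|\ge\|\nabla f(x_k)\|-2\|e_k\|.$$

Smoothness gives

$$f(x_{k+1})\le f(x_k)-h\|\nabla f(x_k)\|+2h\|e_k\|+\tfrac12Lh^2 .$$

This also holds when $v_k=0$, since then $\|e_k\|=\|\nabla f(x_k)\|$. Summing over $k$ and using (B.1) and (4.1),

$$\mathbb E\|\nabla f(x_{k^*})\|\le\frac{\Delta}{hS}+171JLh\le\varepsilon .$$

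**Counting ticks.** There are $J$ possible values of $q$, and each occurs at most $S/q$ times. The calls to Diff therefore take at most $2S(J+B)$ ticks.

The refreshes after the first take at most $(S/Q)\,2N\nu\le2S(1+B)$ ticks. The first takes $2N(\nu-1)=O(\sigma^2/\varepsilon^2)$ ticks after tick $0$. Finally,

$$S=O\Big(\frac{JL\Delta}{\varepsilon^2}\Big),\qquad B=O\Big(1+\frac{J\sigma}{\varepsilon\sqrt m}+\frac{J^2\sigma^2}{N\varepsilon^2}\Big).$$

The total is at most $\Lambda$ for a suitable $c_0$.

**Counting memory.** After step $k$, retain $(x_j,v_j)$ only for the indices $j$ obtained by successively clearing the lowest nonzero digit of $k\bmod Q$, starting with $j=k$. There are at most $J+1$ such indices. The reference index needed at step $k+1$ is $k$ with its trailing ones cleared, so it is on this list. Its own predecessors are on the list as well.

The buckets, current point, output and incoming reply take $m+O(1)$ more vectors. For each client, the server keeps a constant number of tick labels, a job counter and a bucket index. These determine the clock, the weights and the open pairs. ∎

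## C. Analysis of Servers with Unlimited Memory

*Proof of Theorem 5.1.* Translate so that $x_0=0$. We build a chain whose successive links are held by clients that are absent at the relevant times.

**Dividing the schedule into stages.** Let $r$ be a round with $C_r>0$, and put $g_i=C_r-C_{a_i(r)}$. By Lemma 2.4, these are integers in $[0,2N]$ with mean at least one. Moreover,

$$g_i\le\sum_{q\in\{1,2,4,\dots,2^{J+1}\}}q\,\mathbf 1\{g_i\ge q\}.$$

The sum has $J+2\le3J$ terms. Hence, for some power of two $q$, the set $U=\{i:g_i\ge q\}$ has $|U|\ge N/(3Jq)$.

Let $r'=\max_{i\in U}a_i(r)$. Then $C_{r'}\le C_r-q$. Every job from $U$ that returned before round $r$ was dispatched by round $r'$.

Starting at $r=t$, record the stage $(r,U,q)$ and continue from $r'$ until reaching a round $r_1$ with $C_{r_1}=0$. The recorded values of $q$ sum to at most $C_t$. Some client $i_1$ has returned no job before round $r_1$. Take $(r_1,\{i_1\},1)$ as the first stage, and list the others in chronological order.

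Before each stage with $q\ge2$, insert stages with scales $1,2,\dots,q/2$. Give these the set $[N]$ and the round of the preceding stage. We obtain stages $(r_j,U_j,q_j)$ for $j=1,\dots,n$, with

$$r_1\le\dots\le r_n=t,\qquad \sum_jq_j\le1+2C_t .$$

For each $j\ge2$, they satisfy:

1. $q_j\le2q_{j-1}$ and $N/|U_j|\le3Jq_j$.
2. Every job from $U_j$ that returned before round $r_j$ was dispatched by round $r_{j-1}$.

**The losses.** Write $x=(x^1,\dots,x^n)$ with blocks in $\mathbb R^{d'}$, where $d'=32n(Nt+1)$. Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^{d'}$. For parameters $\gamma,\lambda>0$, put

$$y_j=\frac{x^j}{\lambda q_j},\qquad \varrho(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad z_j=\langle u_j,\varrho(y_j)\rangle\in(-1,1).$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define

$$\phi_1=\langle u_1,y_1\rangle,\qquad \phi_j=\Psi(z_{j-1})(1+z_j)\quad(j\ge2),$$

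$$F_i(x)=\gamma\lambda\sum_{j=1}^nq_j\Big(\frac{\|y_j\|^2}{8}-\frac{N}{|U_j|}\mathbf 1\{i\in U_j\}\,\phi_j\Big).$$

Their average is $f=\gamma\lambda\sum_jq_j(\|y_j\|^2/8-\phi_j)$.

The function $\phi_1$ is linear. For $j\ge2$, the Hessian of $\phi_j$ in $(y_{j-1},y_j)$ has norm bounded by an absolute constant. By property 1, its contribution to $\nabla^2F_i$ has norm $O(J\gamma/\lambda)$. Each block occurs in at most two of the $\phi_j$. Therefore $F_i$ is $(cJ\gamma/\lambda)$-smooth for an absolute constant $c$.

Also $f(0)=0$ and $f\ge-2\gamma\lambda\sum_jq_j$. Assumption 2.1 thus holds with

$$\lambda=\frac{cJ\gamma}{L},\qquad \gamma^2=\frac{L\Delta}{2cJ(1+2C_t)}. \tag{C.1}$$

**Bounding the gradient.** We claim that $z_n<\frac12$ implies $\|\nabla f(x)\|\ge\gamma/10$. Let $j$ be the first index with $z_j<\frac12$, and write $y=y_j$. The $j$-th block of $\nabla f/\gamma$ is

$$G=\frac y4-\big(\beta I+\beta'D\varrho(y)\big)u_j,\qquad \beta,\beta'\ge0,\quad\beta+\beta'\ge1 .$$

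Indeed, $\phi_j$ contributes $1$ to $\beta$ if $j=1$, and $1$ to $\beta'$ otherwise. The term $\phi_{j+1}$, if present, adds a nonnegative amount to $\beta'$.

Put $a=(1+\|y\|^2)^{-1/2}$. The matrix in parentheses has eigenvalue $\kappa_\parallel=\beta+\beta'a^3$ along $y$. Perpendicular to $y$, its eigenvalue is $\kappa_\perp=\beta+\beta'a\ge\kappa_\parallel$.

If $\|y\|\le1$, then $\|G\|\ge2^{-3/2}-\frac14>\frac1{10}$.

If $\|y\|>1$, let $\theta$ be the angle between $u_j$ and $y$. Then $\cos\theta=z_j/\|\varrho(y)\|<1/\sqrt2$. There are two cases.

- If $\kappa_\parallel\cos\theta\le\frac18$, the component of $G$ along $y$ is at least $\frac18$.
- Otherwise $\sin\theta>\cos\theta>0$, and the perpendicular component has norm $\kappa_\perp\sin\theta>\frac18$.

This proves the claim.

**Bounding the server's progress.** Define a modified run as follows. For a job returning in a round $r<t$, let $j$ be the first index with $r<r_j$. Delete $\phi_j,\dots,\phi_n$ from the client's loss before computing the reply.

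In this run, the points dispatched by round $r_j$ depend only on $u_1,\dots,u_{j-1}$ and the server's coins. For $j=n$, the same is true of the output. At each such point, $\mathbb Ez_j^2\le1/d'$, so $\Pr(z_j\ge\frac14)\le16/d'$. There are at most $Nt+1$ points for each $j$. With probability at least $\frac12$, all these values of $z_j$ are below $\frac14$.

On this event, no deletion changes a reply. To see this, consider a deleted term $\phi_l$ in a job from $U_l$. The job returned before round $r_l$. This is impossible for $l=1$, by the choice of $i_1$. For $l\ge2$, property 2 shows that the job was dispatched by round $r_{l-1}$. Hence $z_{l-1}<\frac14$, and $\phi_l$ vanishes near the dispatched point.

By induction on the rounds, the true and modified runs coincide on this event. The output then has $z_n<\frac14$. Thus $\mathbb E\|\nabla f(\hat x)\|\ge\gamma/20$ on average over the $u_j$, and hence for some fixed choice of them. Equation (C.1) gives (5.1). ∎

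*Proof of Corollary 5.2.* Put $\varepsilon'=c_2J^{3/2}\varepsilon$. If $\varepsilon'^2>2L\Delta$, return $x_0$. Otherwise, Theorem 5.1 gives

$$1+C_t\ge c_1^2c_2^2\,\frac{J^2L\Delta}{\varepsilon'^2},\qquad \frac{J^2L\Delta}{\varepsilon'^2}\ge\frac12 .$$

Choose $c_2$ so that $c_1^2c_2^2\ge c_0+4$. Then $C_t>c_0J^2L\Delta/\varepsilon'^2$, and Theorem 4.1 applies with $m=2J$. ∎

## D. Supporting Lemmas

*Proof of Lemma 2.4.* (a) We have $C_{t_0}=1$. For $t>t_0$, suppose that $C$ is nondecreasing through round $t-1$. Each $a_i$ is nondecreasing, so the second argument in (2.2) is at least its previous value. That value is at least $C_{t-1}$. This proves (a) by induction.

(b) The upper bound follows from the second argument in (2.2). If the first argument attains the minimum, every summand is at least one, because $a_i(t)\le t-1$. Otherwise $C_t>1+\frac1N\sum_iC_{a_i(t)}$.

(c) Call a round $t\ge t_0$ *good* if $\frac1N\sum_i\zeta_t^i\le2\bar\zeta$. Let $G_t$ be the number of good rounds up to $t$, divided by $2\bar\zeta$. We show by induction that $C_t\ge G_t$. Only good rounds need checking.

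Since $\bar\zeta\ge1$, we have $C_{t-1}+1\ge G_t$. Also,

$$\frac1N\sum_iC_{a_i(t)}\ge\frac1N\sum_i\Big(G_t-\frac{\zeta_t^i}{2\bar\zeta}\Big)\ge G_t-1 .$$

Both arguments in (2.2) are therefore at least $G_t$. By Markov's inequality, at least half of the $T$ rounds are good. ∎

The admitted pairs of a call to Diff, their weights, and which of them are open depend only on the schedule and the call's timing. They do not depend on the bucket assignments.

**Lemma D.1 (Weights).** *Consider a completed call to $\mathrm{Diff}(z,z',D)$. Let $W_i$ be the total weight of client $i$'s closed pairs. At most $2N/D$ pairs are open, $0\le W_i\le1$, and*

$$\sum_{i=1}^N(1-W_i)\le\frac{10N}{D},\qquad \sum_{\text{admitted }p}w_p^2\le\frac{32N}{D}.$$

*Proof.* Use the call's own numbering of ticks. Let $\ell_i(n)$ be the dispatch tick of the last job that client $i$ returned before tick $n$ starts. It is at most $0$ if that job predates the call. Lemma 2.4(b) gives

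$$\sum_{i=1}^N\big(n-\ell_i(n)\big)\le2N\qquad(1\le n\le2D). \tag{D.1}$$

A client holds one job at a time, so it has at most one open pair. If it has one, then $\ell_i(2D)<D$. By (D.1), there are at most $2N/D$ such clients.

Fix a client $i$. Let $s_1\le\dots\le s_r$ be the dispatch ticks of its jobs in ticks $1,\dots,D-1$. Put $s_0=0$ and $s_{r+1}=D$. For $s_j<n\le s_{j+1}$, we have $\ell_i(n)\le s_j$. Hence

$$\sum_{n=1}^D\big(n-\ell_i(n)\big)\ge\frac12\sum_{j=0}^r(s_{j+1}-s_j)^2 .$$

Summing over clients and using (D.1), the squared gaps total at most $4ND$.

Now consider the client's sequence $0,\alpha_1,\dots,\alpha_{\rm last},D$, formed from its admitted pairs. Take $\alpha_{\rm last}=0$ if there are none. Each increment of this sequence is a sum of at most two consecutive gaps, and different increments use different gaps. Over all clients, the squared increments therefore total at most $8ND$.

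On $[0,D]$ we have $0\le\psi'\le2/D$. This gives $\sum_pw_p^2\le(4/D^2)\,8ND=32N/D$.

The client's admitted weights telescope to $1-(D-\alpha_{\rm last})^2/D^2$. The resulting deficits total at most $8N/D$. Removing the open pairs, each of weight at most one, adds at most $2N/D$. ∎

**Lemma D.2 (Accuracy of paired differences).** *Suppose Assumptions 2.1–2.3 hold. Let $z,z'$ be determined before the call, let $R=L\|z'-z\|$, and let $V$ be the output of $\mathrm{Diff}(z,z',D)$. Conditionally on the past,*

$$\mathbb E\big\|V-(\nabla f(z')-\nabla f(z))\big\|\le\Big(\frac{10}D+2^{-m/2}\Big)R+8\sqrt{(R^2+2\sigma^2)\Big(\frac1{ND}+\frac{32}{mD^2}\Big)} .$$

*Proof.* Put $\delta_i=\nabla F_i(z')-\nabla F_i(z)$, so that $\|\delta_i\|\le R$. The target is $\frac1N\sum_i\delta_i$.

**Bounding the failure probability.** Let $X$ be the number of open pairs that are assigned to some bucket. It is binomial, and Lemma D.1 gives

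$$\mathbb EX\le\frac{2N}{D}\,m\pi\le\frac m{16}.$$

By the Chernoff bound,

$$\Pr(|\mathcal B|<m/2)\le\Pr(X\ge m/2)\le(e/8)^{m/2}\le2^{-m/2}.$$

On this event $V=0$, and the error is at most $R$.

**Bounding the bias.** Condition on the assignments of the open pairs, and suppose that they give $|\mathcal B|\ge m/2$. This fixes $\mathcal B$. The closed pairs remain independent, and each lies in a bucket of $\mathcal B$ with probability $\omega=\pi|\mathcal B|$.

For a closed pair $p$, let $Y_p$ be its second reply minus its first if it lies in such a bucket, and $0$ otherwise. Then

$$V=\frac1{N\omega}\sum_{\text{closed }p}w_pY_p .$$

The $Y_p$ are conditionally independent. For a pair of client $i$,

$$\mathbb EY_p=\omega\delta_i,\qquad \mathbb E\|Y_p\|^2\le\omega(R^2+2\sigma^2).$$

The conditional mean of $V$ is thus $\frac1N\sum_iW_i\delta_i$. By Lemma D.1, it is within $10R/D$ of the target.

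**Bounding the variance.** We have

$$\frac1\omega\le\frac2{m\pi}\le2\Big(1+\frac{32N}{mD}\Big).$$

By Lemma D.1, the conditional variance of $V$ is at most

$$\frac{R^2+2\sigma^2}{N^2\omega}\sum_pw_p^2\le64(R^2+2\sigma^2)\Big(\frac1{ND}+\frac{32}{mD^2}\Big).$$

Adding the bias, the square root of this variance, and the contribution of the failure event proves the lemma. ∎
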